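# Discounting Accelerates Error Feedback: A Tight $\kappa^{2/3}$ Law for Learning with Exact Model Replicas

Claude

*Autonomous unpublished manuscript*

## Abstract

In decentralized learning with exact replicas, a node moves its model only by the compressed message it broadcasts, so its neighbors always hold a perfect copy. The recent A-DEFEAT algorithm works this way and reinjects a discounted fraction of its compression residual. Its analysis shows no gain from the discount. We show that a suitable discount changes the exponent of the condition number.

On smooth strongly convex problems with condition number $\kappa$ and compression quality $\delta$, every rule confined to A-DEFEAT's clipping interval needs $\Omega(\kappa/\delta)$ rounds per digit of accuracy. A much smaller fixed discount, with a fixed message scale, needs $O(\kappa^{2/3}/\delta)$. One residual suffices for rand-$k$, and two suffice for every contractive compressor, including top-$k$. We prove a matching lower bound for all exact-replica methods with constant linear coefficients, whatever memory or momentum they use. On quadratics, including network averaging, the one-residual method attains the exponent $1/2$.

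## 1 Introduction

Decentralized training replaces a parameter server by messages between neighbors, and these messages are usually compressed. A simple design lets each node add its compressed message to its own model, while every neighbor adds the same message to a cached copy (Tang et al., 2018). We call these copies *exact replicas*. Receivers only perform additions, and a sparse message changes only a few model coordinates.

Error feedback stores what compression discards and sends it later (Seide et al., 2014). Anonymous (2026) combines it with exact replicas in A-DEFEAT. That algorithm reinjects a fraction $\gamma$ of the residual and keeps the rest. The discount $\gamma$ is chosen adaptively and clipped to $[g_c,2-g_c]$, where $g_c=1-1/\sqrt2$.

The analysis of A-DEFEAT gives the same guarantee as for ordinary error feedback, $\gamma=1$. It also allows unit consensus gain only under mild compression. On an even ring with weights $1/3$, the squared relative compression error must be below $0.005$. This leads to our question.

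*What can the discount gain if it may leave the clipping interval, and can a more elaborate feedback rule gain more?*

A small discount turns the residual into a long-lived momentum. Compression errors excite this momentum, and their size is proportional to the step. Balancing the two effects gives the exponent $2/3$. Our contributions are as follows.

- We give two small-discount methods, SD-EF and SD-EF2, that need $O(\kappa^{2/3}/\delta)$ rounds per digit of accuracy. The best earlier bound we know for constant-coefficient exact-replica methods is $O(\kappa/\delta)$.
- We prove that no such method improves on $\kappa^{2/3}/\delta$. We also prove that every clipped discount rule, adaptive or not, needs $\Omega(\kappa/\delta)$ rounds.
- We determine when compression is free. This class can retain the rate of uncompressed gradient descent exactly when $\delta=\Omega(\kappa^{-1/3})$. Our methods do so at the uncompressed stepsize and unit consensus gain.
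- For quadratics we obtain $O(\sqrt\kappa/\delta)$. The exponent $2/3$ is therefore caused by changing curvature and cannot be found by a spectral analysis.

## 2 Related Works

Error feedback and its primal form EF21-P need $O(\kappa/\delta)$ rounds per digit (Stich & Karimireddy, 2020; Gruntkowska et al., 2023). Berg Thomsen et al. (2025; 2026) give tight analyses of the classical error-feedback methods. Weighted residuals appear in Wu et al. (2018), in EControl (Gao et al., 2023), and in Redie et al. (2026). EControl already uses a weight of order $\delta$, for the purpose of stability. These works do not obtain acceleration from the weight.

Existing accelerated compressed methods leave our class in one of two ways. Some apply momentum after decompression, so that the model moves by more than the message (Tyurin & Richtárik, 2023; Gao et al., 2025). Others pause the outer recursion for many compression rounds (He et al., 2023; Yang et al., 2026). They obtain square-root rates up to logarithms. Our lower bound shows that leaving the class is necessary for such rates on general strongly convex functions. For averaging, the momentum method of Toghani & Uribe (2021) needs nearly lossless compression at constant consensus gain.

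Our proofs use several earlier ideas. Mitliagkas et al. (2016) observed that staleness acts as momentum. The noiseless form of our recursion is a linear coupling (Allen-Zhu & Orecchia, 2017), close to the schedule-free iteration of Defazio et al. (2024). Trading acceleration for robustness is the idea behind intermediate gradient methods (Devolder et al., 2013). Our potential follows the control viewpoint of Lessard et al. (2016), who also used a piecewise quadratic to defeat a momentum method. Lower bounds for stationary linear methods appear in Arjevani et al. (2016), and comparing an impulse response with a noise level is standard in mean-square stability (Elia, 2005).

## 3 Problem Formulation and Assumptions

Node $i$ holds an objective $f_i$ and a model $x^i\in\mathbb R^N$. The mixing matrix $W$ is symmetric and doubly stochastic, with spectral gap $\rho>0$. Put $\nu:=2-\|I-W\|_2>0$. For a stepsize $\eta$ and consensus gain $\omega$, stack the models in a vector $x$ and define

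$$F(x):=\eta\sum_{i=1}^n f_i(x^i)+\frac\omega2\,x^\top\big((I-W)\otimes I_N\big)x. \tag{1}$$

Uncompressed decentralized gradient descent is $x\mapsto x-\nabla F(x)$ (Yuan et al., 2016). We study convergence to its fixed point $x^*$, the minimizer of $F$. The case $n=1$ is ordinary error feedback.

**Assumption 3.1 (Curvature).** The function $F$ is $m$-strongly convex and $\ell$-smooth. Write $\kappa:=\ell/m$.

Multiplying $\eta$ and $\omega$ by a common factor changes neither $x^*$ nor $\kappa$. We call this *rescaling $F$*, and we allow $\omega>1$.

**Definition 3.2 (Contractive and centered compressors).** Fix $0<\delta\le1/2$ and put $q:=\delta/(1-\delta)$. A compressor is *contractive* if

$$\mathbb E\|\mathcal C(d)-d\|^2\le(1-\delta)\|d\|^2\quad\text{for every }d.$$

It is *centered* if, in addition, $\mathbb E\,\mathcal C(d)=\delta d$. Compressors may vary between rounds and use fresh randomness in each round.

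Top-$k$ is contractive and rand-$k$ is centered, both with $\delta=k/N$. If $Q$ is unbiased and $\mathbb E\|Q(d)\|^2\le\|d\|^2/\delta$, then $\delta Q$ is centered. Both properties pass from the nodes to the stacked vector. For a centered compressor and $\theta>0$,

$$\theta\,\mathcal C(d)=u+w,\qquad u:=\theta\delta d,\qquad \mathbb Ew=0,\qquad \mathbb E\|w\|^2\le\|u\|^2/q. \tag{2}$$

**Definition 3.3 (Stationary exact-replica method).** With $g_t:=\nabla F(x_t)$, such a method has the form

$$x_{t+1}=x_t+v_t,\qquad v_t=\theta\,\mathcal C_t\Big(\sum_{j=0}^tA_jg_{t-j}+\sum_{j=1}^tB_jv_{t-j}\Big). \tag{3}$$

The scalars $\theta>0$, $A_j$ and $B_j$ may depend on $m$, $\ell$ and $\delta$.

This class contains compressed gradient descent, error feedback, and A-DEFEAT with any fixed discount. It also contains methods that compute a heavy-ball or Nesterov step with constant parameters and pass it through any number of linear residual buffers.

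**Definition 3.4 (Rate).** A method *guarantees rate* $r\in(0,1)$ if

$$\mathbb E\|x_t-x^*\|^2\le K(1-r)^t\|x_0-x^*\|^2\quad\text{for all }t. \tag{4}$$

The bound must hold in every dimension, for every $x_0$, every $F$ satisfying Assumption 3.1, and every admissible compressor. The constant $K$ may depend arbitrarily on the method and on $m,\ell,\delta$.

## 4 Proposed Algorithms and Convergence Analysis

### 4.1 SD-EF

**Algorithm 1** SD-EF (small-discount error feedback)

**Input.** $W,\eta,\omega$, a discount $\gamma>0$, a scale $p>0$, and initial models known to the neighbors. Set $e_0^i=0$.

In round $t$, every node $i$ performs the following steps.

1. Compute $g_t^i=\eta\nabla f_i(x_t^i)+\omega\big(x_t^i-\sum_jW_{ij}x_t^j\big)$.
2. Set $b_t^i=\gamma e_t^i-g_t^i$.
3. Set $v_t^i=(p/\delta)\,\mathcal C(b_t^i)$ and $e_{t+1}^i=e_t^i-g_t^i-v_t^i$.
4. Set $x_{t+1}^i=x_t^i+v_t^i$ and broadcast $v_t^i$.

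For $p=\delta$, this is A-DEFEAT with exact gradients and a fixed discount.

**The hidden momentum.** Replace a centered compressor by its mean, so that $v_t=pb_t$. Eliminating the residual gives

$$x_{t+1}=x_t+(1-p\gamma)(x_t-x_{t-1})-p\gamma g_t-p(1-\gamma)(g_t-g_{t-1}).$$

A small discount extends the momentum's memory to $1/(p\gamma)$ rounds. It also introduces the gradient difference that distinguishes Nesterov's method from heavy ball.

### 4.2 SD-EF2 as a Variant for Every Contractive Compressor

A compressor such as top-$k$ need not release the intended step $pb_t^i$ on average. SD-EF2 keeps a second residual, with $h_0^i=0$, and replaces step 3 by

$$e_{t+1}^i=e_t^i-g_t^i-pb_t^i,\qquad v_t^i=\mathcal C(h_t^i+pb_t^i),\qquad h_{t+1}^i=h_t^i+pb_t^i-v_t^i.$$

Both algorithms send one message per round and have the form (3).

### 4.3 Convergence Analysis

**Theorem 4.1 (SD-EF).** *Let Assumption 3.1 hold and let the compressor be centered. For some $0<\vartheta\le1/2$, suppose that*

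$$p\le\tfrac12,\qquad p\ell\le2(1-\vartheta)\delta,\qquad \gamma\le\vartheta^2p\delta/256.$$

*Then SD-EF satisfies (4) with $r=\min\{m/3,\,p\gamma/8\}$ and $K=96/(\vartheta p^2)$.*

**Theorem 4.2 (SD-EF2).** *Let Assumption 3.1 hold and let the compressor be contractive. Suppose that*

$$p\le\tfrac12,\qquad p\ell\le\delta/8,\qquad\gamma\le p\delta/40.$$

*The stacked gradient may carry conditionally mean-zero noise of second moment at most $\varsigma^2$. With $r=\min\{m/3,\,p\gamma/8\}$, SD-EF2 satisfies*

$$\mathbb E\|x_t-x^*\|^2\le\frac{72}{p^2}(1-r)^t\|x_0-x^*\|^2+\frac{48\varsigma^2}{r}.$$

**Main proof idea.** The model plus its residuals takes exact gradient steps. We write the model as a convex combination of this virtual iterate and a running average, plus a remainder. The remainder forgets compression errors about $1/p$ times faster than the residual $e_t$ does. Four potentials, whose inner products with the gradient cancel, then give the result. Appendix A contains the details.

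**Theorem 4.3 (Optimal rate).** *With exact gradients, the supremum $r^*$ of the rates guaranteed by stationary exact-replica methods satisfies*

$$\frac{\delta}{1280\,\kappa^{2/3}}\le r^*\le\frac{17\,\delta}{\kappa^{2/3}}.$$

*This holds both for contractive compressors and for centered compressors.*

For the first inequality, apply Theorem 4.2 with $p=\frac12\kappa^{-1/3}$ and $\gamma=p\delta/40$, after rescaling $F$ so that $\ell=\delta/(8p)$. For centered compressors one residual is enough. Indeed, Theorem 4.1 gives the rate $2^{-15}\delta\kappa^{-2/3}$ with the same $p$ and with $\vartheta=1/2$, $\ell=\delta/p$, $\gamma=p\delta/1024$.

**Main proof idea for the second inequality.** Give each coordinate curvature $\ell$ on its positive side and $m$ on its negative side. Let a compression error displace a resting coordinate by one unit. The later movement of that coordinate generates further errors, so stability forces its squared increments to sum to $O(\delta)$.

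The coordinate therefore stays on the stiff side for $\Omega(1/\delta)$ rounds. An exact identity then forces a trajectory of area $\Omega(\kappa/\delta)$. With such small increments, a trajectory lasting $T$ rounds has area $O(\sqrt\delta\,T^{3/2})$. Hence $T=\Omega(\kappa^{2/3}/\delta)$. Appendix B.1 gives the proof.

**Theorem 4.4 (Clipping prevents acceleration).** *Let $\delta\le1/20$ and $\kappa\ge3000$. Run A-DEFEAT on one node with exact gradients and any stepsize. Let any rule choose $\gamma_t\in[g_c,2-g_c]$ before the round's compression. Every rate it guarantees for centered compressors satisfies $r\le800\,\delta/\kappa$.*

**Unit gain and free compression.** Suppose each $f_i$ is $L$-smooth, $\omega=1$, and $\eta\le\nu/(2L)$. Then we may take $\ell=2-\nu/2$. Theorem 4.1 applies with $p=\delta$, $\vartheta=\nu/4$ and $\gamma=\nu^2\delta^2/4096$, and gives

$$\frac1r=O\Big(\frac1m+\frac1{\nu^2\delta^3}\Big).$$

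Thus changing only the discount in A-DEFEAT makes the cost of compression additive. Theorem 4.2 with $p=\delta/16$ gives $O(1/m+\delta^{-3})$ for top-$k$. For fixed $\nu$, both methods keep the uncompressed order $1/\kappa$ when $\delta=\Omega(\kappa^{-1/3})$. By Theorem 4.3, this threshold cannot be lowered within the class.

**Theorem 4.5 (Quadratics).** *Let $F$ be a convex quadratic that has a minimizer, with nonzero Hessian eigenvalues in $[m,\ell]$. Run SD-EF with a centered compressor from any $x_0,e_0$, and let $x^*$ be the minimizer nearest to $x_0+e_0$. For some $0<\vartheta\le1/2$, suppose that*

$$p\le\tfrac12,\qquad p\ell\le2(1-\vartheta)\delta,\qquad\gamma\le\vartheta\delta/4.$$

*Then, with $r=\min\{m/2,\,p\gamma/4\}$,*

$$\mathbb E\|x_t-x^*\|^2\le\frac{24}{\vartheta r}(1-r)^{2t}\big(\|x_0+e_0-x^*\|^2+\|e_0\|^2\big).$$

The choices $\vartheta=1/2$, $p=\frac12\kappa^{-1/2}$, $\ell=\delta/p$ and $\gamma=\delta/8$ give $r=\delta/(64\sqrt\kappa)$.

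**Dependence on the spectral gap.** For averaging, take $\eta=0$ and $x_0=0$, and place the data in $e_0$. Since $\kappa\le2/\rho$, relative accuracy $\varepsilon$ takes

$$O\Big(\frac1{\delta\sqrt\rho}\log\frac1{\delta\rho\varepsilon}\Big)$$

rounds. Ascent-gossip (Yang et al., 2026) covers all contractive compressors and needs $O(\delta^{-1}\rho^{-1/2}\log(1/\rho)\log(1/\varepsilon))$ rounds. For centered compressors, SD-EF replaces the product of logarithms by a sum and has no inner loop.

## 5 Conclusion

The discount in error feedback is an acceleration parameter, and under strong compression its useful range lies below A-DEFEAT's clipping interval. A small fixed discount reduces the cost per digit from $\kappa/\delta$ to $\kappa^{2/3}/\delta$. No further linear memory or explicit momentum improves this order for stationary exact-replica methods.

## A Proofs for SD-EF and SD-EF2

### A.1 A common one-step bound

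Translate so that $x^*=0$ and $F(0)=0$. A convex $\ell$-smooth function is the Moreau envelope, with parameter $1/\ell$, of a proper closed convex function $G$ (Bauschke & Combettes, 2010). Consequently $G\ge G(0)=0$, and

$$g:=\nabla F(x)\in\partial G(x'),\qquad x':=x-g/\ell.$$

We omit the round index and write a superscript $+$ for the next round. Expectations in one-step bounds are conditional on the past. Put $\tau:=p\gamma$, $z:=x+h$ and $y:=z+e$. With exact gradients, both algorithms satisfy

$$y^+=y-g,\qquad z^+=z+pb+w,\qquad b=\gamma e-g,\qquad\mathbb Ew=0.$$

For SD-EF, $h=0$ and $w$ is given by (2) with $u=pb$. For SD-EF2, $w=0$.

Let $0<a<p\le1/2$ and $\gamma\le1$. Define

$$\alpha:=\tau/a,\qquad p':=p-a-(1-a)\alpha/\ell,$$

and suppose that $\alpha<1$ and $p'>0$. For the analysis only, define

$$c_0:=0,\qquad c^+:=(1-\alpha)c+\alpha x',\qquad s:=z-(1-a)c-ay.$$

By convexity, $G(c)$ is always finite. Let $\Phi:=\Phi_c+\Phi_s+\Phi_e+\Phi_y$, where

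$$\Phi_c:=\frac{1-3a/4}{\alpha}G(c),\quad \Phi_s:=\frac{\|s\|^2}{2p'},\quad\Phi_e:=\frac{a\|e\|^2}{4(1-p)},\quad\Phi_y:=\frac a4\|y\|^2.$$

Since $x=y-e-h$,

$$\|x\|^2\le 12\Phi/a+3\|h\|^2. \tag{5}$$

**Lemma A.1.** *With $r=\min\{m/3,\tau/8\}$,*

$$\begin{aligned}\mathbb E\Phi^+\le{}&(1-r)\Phi-\frac{a\tau}8\|e\|^2-\frac{1-a}\ell\|g\|^2+\frac{p}{2(1-\alpha)}\|g\|^2\\&+\Big(\frac1{2p'}+\frac a2\Big)\mathbb E\|w\|^2+\frac\alpha{p'}\|h\|^2+\|g\|\|h\|.\end{aligned} \tag{6}$$

*Proof.* **Step 1. The running average.** Convexity gives

$$\Phi_c^+-\Phi_c\le(1-a)\big(G(x')-G(c)\big)+\tfrac a4G(x')-\tfrac a4G(c).$$

The subgradient inequality gives $G(x')-G(c)\le\langle g,x-c\rangle-\|g\|^2/\ell$ and $G(x')\le\langle g,x\rangle$. Add the nonnegative quantity $\frac a4(\langle g,x\rangle-m\|x\|^2)$ to the right side. Using $(1-a)(z-c)=s+ae$, we obtain

$$\Phi_c^+-\Phi_c\le\Big\langle g,\;s+\frac a2e+\frac a2y-\Big(1-\frac a2\Big)h\Big\rangle-\frac{1-a}\ell\|g\|^2-\frac a4G(c)-\frac{am}4\|x\|^2. \tag{7}$$

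**Step 2. The quadratic potentials.** Because $a\alpha=\tau$, the terms in $e$ cancel from the update of $s$. This leaves

$$s^+=(1-\alpha)s-p'g+(1-a)\alpha h+w,\qquad e^+=(1-\tau)e-(1-p)g-w.$$

Convexity of the squared norm gives

$$\mathbb E\|s^+\|^2\le(1-\alpha)\Big\|s-\frac{p'g}{1-\alpha}\Big\|^2+\alpha\|h\|^2+\mathbb E\|w\|^2.$$

The same argument applies to $e^+$. Using $\tau\le p\le1/2$, we get

$$\begin{aligned}
\mathbb E\Phi_s^+&\le(1-\alpha)\Phi_s-\langle g,s\rangle+\frac{p'\|g\|^2}{2(1-\alpha)}+\frac{\alpha\|h\|^2+\mathbb E\|w\|^2}{2p'},\\
\mathbb E\Phi_e^+&\le(1-\tau)\Phi_e-\tfrac a2\langle g,e\rangle+\tfrac a4\|g\|^2+\tfrac a2\mathbb E\|w\|^2,\\
\Phi_y^+&=\Phi_y-\tfrac a2\langle g,y\rangle+\tfrac a4\|g\|^2.
\end{aligned}$$

**Step 3. Contraction.** Add these three relations to (7). The inner products with $s$, $e$ and $y$ cancel. Since $p'+a\le p$, the positive multiples of $\|g\|^2$ total at most $p/(2(1-\alpha))$.

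Next, $r\Phi_c\le\frac a4G(c)$ and $r\Phi_s\le\alpha\Phi_s$. From $y=x+h+e$ and $3ra/4\le\tau\le\alpha/(2p')$,

$$r(\Phi_y+\Phi_e)\le\frac{am}4\|x\|^2+\frac\alpha{2p'}\|h\|^2+\frac\tau2\Phi_e.$$

The unused decrease is $\tau\Phi_e/2\ge a\tau\|e\|^2/8$. This proves (6). □

### A.2 Proof of Theorem 4.1

Increase the smoothness bound until $\ell=2(1-\vartheta)\delta/p$, and take $a=\vartheta p/8$. Then

$$\alpha\le\vartheta p\delta/32,\qquad\alpha/\ell\le\vartheta p/64,\qquad p'\ge p(1-9\vartheta/64).$$

With $M:=1+\vartheta/4$, these imply $1/(1-\alpha)\le M$ and $1/p'+a\le M/p$.

By (2), $\mathbb E\|w\|^2\le p^2(1/\delta-1)\|b\|^2$. By Young's inequality, both $\|b\|^2$ and $\|g\|^2$ are at most $M(\|g\|^2+4\gamma^2\|e\|^2/\vartheta)$. Since $h=0$, the positive error terms in (6) total at most

$$\frac{pM^2}{2\delta}\Big(\|g\|^2+\frac{4\gamma^2}\vartheta\|e\|^2\Big).$$

The gradient term is absorbed because $M^2(1-\vartheta)\le1-\vartheta/2\le1-a$. The residual term is absorbed because

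$$\frac{2pM^2\gamma^2}{\delta\vartheta}\le\frac{3\vartheta p^2\gamma}{256}\le\frac{a\tau}8.$$

Hence $\mathbb E\Phi^+\le(1-r)\Phi$. Initially $s_0=(1-a)x_0$, so $\Phi_0\le\|x_0\|^2/p$. Inequality (5) completes the proof. □

### A.3 Proof of Theorem 4.2

Increase $\ell$ to $\delta/(8p)$ and take $a=p/2$. Then $\alpha\le p\delta/20$, $p'\ge p/4$, and $\alpha/p'\le\delta/5\le\ell$. Also $p/(2(1-\alpha))\le1/(8\ell)$.

First suppose the gradients are exact. Since $\|g\|\|h\|\le\|g\|^2/(4\ell)+\ell\|h\|^2$, inequality (6) gives

$$\Phi^+\le(1-r)\Phi-\frac{p^2\gamma}{16}\|e\|^2-\frac3{8\ell}\|g\|^2+2\ell\|h\|^2. \tag{8}$$

Contractivity and Young's inequality give

$$\mathbb E\|h^+\|^2\le(1-\delta)\|h+pb\|^2\le(1-\delta/2)\|h\|^2+\frac{2p^2}\delta\|b\|^2.$$

Set $\Lambda:=5\ell/\delta=5/(8p)$ and $\Psi:=\Phi+\Lambda\|h\|^2$. In the bound on $\mathbb E\Psi^+$, the coefficient of $\|h\|^2$ is $\Lambda(1-\delta/10)\le\Lambda(1-r)$. Moreover,

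$$\frac{2\Lambda p^2}\delta\|b\|^2\le\frac5{16\ell}\big(\|g\|^2+\gamma^2\|e\|^2\big)\le\frac3{8\ell}\|g\|^2+\frac{p^2\gamma}{16}\|e\|^2.$$

Together with (8), this gives $\mathbb E\Psi^+\le(1-r)\Psi$.

Now let the gradient carry noise $\xi$, and keep the exact gradient in the definition of $c^+$. The noise changes $s^+$, $e^+$, $y^+$ and the compressor input by $-(p-a)\xi$, $-(1-p)\xi$, $-\xi$ and $-p\xi$, respectively. It has mean zero, so the bound increases by at most

$$\Big(\frac{(p-a)^2}{2p'}+\frac a2+\Lambda p^2\Big)\varsigma^2\le2p\varsigma^2.$$

Finally, $\Psi_0\le3\|x_0\|^2/p$, and (5) gives $\|x\|^2\le24\Psi/p$. Iterating proves the theorem. □

## B Proofs of the Lower Bounds

We use one node. Index the coordinates of $\mathbb R^D$ from zero, write $\mathbf e_j$ for the basis vectors, and start at $x_0=\mathbf e_0$. With independent uniform signs $\sigma_t$, define

$$\mathcal C_t(d):=\delta d+\sqrt{\delta(1-\delta)}\,\|d\|\,\sigma_t\mathbf e_{t+1}. \tag{9}$$

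The second term is omitted when $t+1\ge D$. This compressor is centered. In the notation of (2), for $t+1<D$,

$$v_t=u_t+q^{-1/2}\|u_t\|\,\sigma_t\mathbf e_{t+1}.$$

By Jensen's inequality, a rate guarantee implies

$$U_t:=\mathbb E\|u_t\|^2\le\mathbb E\|x_{t+1}-x_t\|^2\le4K(1-r)^t. \tag{10}$$

We call a run with $\mathcal C(d)=\delta d$ *noiseless*.

### B.1 Proof of the second inequality in Theorem 4.3

Suppose a method (3) guarantees rate $r$ for centered compressors. Write $[x]_\pm:=\max\{\pm x,0\}$. Let $\varphi$ be either of the scalar functions

$$\varphi_1(x):=\frac\ell2[x]_+^2+\frac m2[x]_-^2,\qquad\varphi_0(x):=\frac m2x^2.$$

The sum $F$ of $\varphi$ over all coordinates satisfies Assumption 3.1.

Consider the noiseless scalar run on $\varphi$ that rests at zero until one increment is forced to equal $1$. Call its subsequent positions $\zeta_0=1,\zeta_1,\dots$ the *unit response*, and put $\Delta\zeta_j:=\zeta_{j+1}-\zeta_j$.

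**Step 1. Stability limits the increments.** Run the method on $F$ with compressor (9). Coordinate $0$ evolves noiselessly. Coordinate $t+1$ rests at zero until round $t$, receives one random increment, and then evolves noiselessly. The law of any finite initial segment is therefore the same in all sufficiently large dimensions. Since $K$ is independent of the dimension, (4) and (10) hold for the resulting infinite process.

The derivative $\varphi'$ is positively homogeneous. Thus, when $\sigma_t=1$, coordinate $t+1$ of $x_{t+1+j}$ equals $q^{-1/2}\|u_t\|\zeta_j$. The same coordinate of $u_{t+1+j}$ equals $q^{-1/2}\|u_t\|\Delta\zeta_j$. The sign $\sigma_t$ is independent of $u_t$, so

$$U_t\ge\bar U_t+\frac1{2q}\sum_{j=0}^{t-1}(\Delta\zeta_j)^2\,U_{t-1-j},$$

where $\bar U_t$ is the contribution of coordinate $0$. That coordinate moves from $1$ to $0$, so some $\bar U_t$ is positive.

For $1\le R<(1-r)^{-1}$, the sum $\sum_tR^tU_t$ is positive, and it is finite by (10). Multiply the last display by $R^t$, sum over $t$, and divide by this sum. Letting $R$ increase to its limit gives

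$$\sum_{j\ge0}(1-r)^{-j}(\Delta\zeta_j)^2\le2q. \tag{11}$$

Also $\zeta_j\to0$, because $\mathbb E\|x_{t+1+j}\|^2\ge U_t\zeta_j^2/(2q)$ and some $U_t$ is positive.

**Step 2. Area bounds.** Since $|\zeta_j|\le\sum_{i\ge j}|\Delta\zeta_i|$, the Cauchy–Schwarz inequality and (11) give

$$\sum_j|\zeta_j|\le\sum_j(j+1)|\Delta\zeta_j|\le\Big(2q\sum_j(j+1)^2(1-r)^j\Big)^{1/2}\le\frac{2\sqrt q}{r^{3/2}}. \tag{12}$$

Inequality (11) also gives $\zeta_j\ge1-\sqrt{2qj}$. Hence

$$\sum_j[\zeta_j]_+\ge\int_0^{1/(2q)}\big(1-\sqrt{2qt}\big)\,dt=\frac1{6q}. \tag{13}$$

**Step 3. An identity between the two responses.** Now let $\zeta$ and $\bar\zeta$ be the unit responses on $\varphi_1$ and $\varphi_0$, respectively. The noiseless method on $\varphi_0$ is a linear time-invariant system. Let $(\psi_j)$ be its trajectory from rest at zero when $-1$ is added to the first gradient.

The method sees only gradients and increments. Its run on $\varphi_0$ from $1$ is therefore a translate of its run from $0$ with $m$ added to every gradient. The position of the former at time $t$ is $1-m\sum_{j\le t}\psi_j$. By (4), this tends to zero geometrically. Thus $\psi$ is absolutely summable and $\sum_j\psi_j=1/m$.

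Since $\varphi_1'(x)=mx+(\ell-m)[x]_+$, superposition gives

$$\zeta_t=\bar\zeta_t-(\ell-m)\sum_{j\le t}\psi_{t-j}[\zeta_j]_+.$$

All these sequences are absolutely summable. Summing over $t$ and rearranging yields

$$\kappa\sum_j[\zeta_j]_+=\sum_j\bar\zeta_j+\sum_j[\zeta_j]_-.$$

Apply (13) on the left and (12) twice on the right. This gives $\kappa/(6q)\le4\sqrt q\,r^{-3/2}$. Since $q\le2\delta$,

$$r\le24^{2/3}q\,\kappa^{-2/3}\le17\,\delta\,\kappa^{-2/3}.\qquad\square$$

### B.2 Proof of Theorem 4.4

Put $y=x+e$. Apart from the random increments, a coordinate of curvature $\lambda$ obeys

$$y^+=y-\lambda x,\qquad x^+=x+\delta\big(\gamma_t(y-x)-\lambda x\big).$$

**Step 1. Stability forces a small stepsize.** Take $F=\frac\ell2\|x\|^2$ and compressor (9). After division by its random increment, a newly displaced coordinate starts at $(x_0,y_0)=(1,0)$. As long as $x_0,\dots,x_j>1/2$,

$$y_j\le-\ell j/2,\qquad x_{j+1}-x_j\le-\delta g_c\ell(j+1)/2.$$

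It therefore falls to $1/2$ or below within $J:=\lceil\sqrt{2/(\delta g_c\ell)}\,\rceil$ rounds. Its first $J$ squared increments sum to at least $1/(4J)$, whatever discounts are selected. In sufficiently large dimension we obtain, along every sample path,

$$\sum_{t\le T+J}\|u_t\|^2\ge\|u_0\|^2+\frac1{4Jq}\sum_{t\le T}\|u_t\|^2,\qquad\|u_0\|=\delta\ell.$$

If $4Jq\le1$, these sums grow without bound as $T$ and the dimension increase, contradicting (10). Therefore

$$\sqrt{\frac2{\delta g_c\ell}}>\frac1{4q}-1\ge\frac3{16\delta},$$

which gives $\ell<200\delta$. In particular, $4m<800\delta/\kappa\le\delta g_c$.

**Step 2. A flat coordinate is slow.** Run noiselessly on $\varphi_0$ from $x_0=y_0=1$, and put $d:=x-y$. Then $d^+=(1-\delta\gamma_t)d+(1-\delta)mx$. If $0\le d\le y$, it follows that

$$0\le d^+\le(1-\delta g_c+2m)y\le(1-2m)y\le y^+.$$

By induction, $x_t\ge y_t\ge(1-2m)^t$. Hence $r\le4m\le800\delta/\kappa$. □

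## C Proof for Quadratic Objectives

We prove Theorem 4.5. Translate so that $x^*=0$. Put $y=x+e$, $\tau=p\gamma$ and $R=1-r$.

**Step 1. One eigendirection.** For a Hessian eigenvalue $\lambda$, let $A:=\tau+p\lambda$ and $B:=\tau\lambda$. The noiseless update of $(x,y)$ has matrix and characteristic polynomial

$$\begin{pmatrix}1-A&\tau\\-\lambda&1\end{pmatrix},\qquad\chi(z)=(z-1)^2+A(z-1)+B.$$

The increments satisfy $\sum_j\Delta x_j\,z^{-j-1}=-P(z)/\chi(z)$. For the initial states $(1,0)$ and $(1,1)$, the numerators are, respectively,

$$P_1(z)=A(z-1)+B,\qquad P_0(z)=p\lambda(z-1+\gamma).$$

If $\chi(\pm R)>0$ and $\chi(0)<R^2$, both roots of $\chi$ lie in $|z|<R$. Partial fractions then give the standard identity

$$\Sigma(P):=\sum_jR^{-2j-2}(\Delta x_j)^2=\frac1{2(R^2-\chi(0))}\left(\frac{P(R)^2}{\chi(R)}+\frac{P(-R)^2}{\chi(-R)}\right). \tag{14}$$

Suppose $\lambda\in[m,\ell]$. Since $r\le\tau/4$,

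$$R^2-\chi(0)\ge A-B-2r\ge(1-\gamma)(p\lambda+\tau/2).$$

At $z=R$ we have $3B/4\le P_0(R)\le B$ and $r\tau\le B/2$. Hence

$$\chi(R)\ge P_1(R)=P_0(R)-r\tau\ge P_0(R)/3>0.$$

It follows that $P_1(R)^2/\chi(R)\le B$ and $P_0(R)^2/\chi(R)\le3B$.

For $z=-R$, put $S:=p\ell+2\tau\le2\delta(1-7\vartheta/8)$. Both numerators have modulus at most $A(2-r)$, and $\chi(-R)\ge(2-r)(2-S)>0$. Also $A^2\le S(p\lambda+\tau/2)$. Substitution in (14) gives

$$\Sigma(P_1)\le\frac1{1-\gamma}\Big(\frac\gamma2+\frac S{2-S}\Big)\le\frac{1-3\vartheta/4}{1-\vartheta/4}\,q\le\Big(1-\frac\vartheta2\Big)q,\qquad\Sigma(P_0)\le3q.$$

For $\lambda=0$, direct computation gives $\Sigma(P_0)=0$ and $\Sigma(P_1)=\tau^2/(R^2-(1-\tau)^2)\le\tau\le q/8$. The same final bounds therefore hold.

**Step 2. Summing the compression errors.** In each eigendirection, the initial state is $y_0(1,1)-e_0(1,0)$. Each error $w_t$ from (2) adds $w_t(1,0)$ to the state. These errors are martingale differences, so their responses are orthogonal in mean square. Put

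$$V_T:=\sum_{t\le T}R^{-2t-2}\,\mathbb E\|pb_t\|^2,\qquad I_0:=\|y_0\|^2+\|e_0\|^2.$$

Step 1 and (2) give $V_T\le6qI_0+(1-\vartheta/2)V_T$. Since $\mathbb E\|v_t\|^2\le\mathbb E\|pb_t\|^2/\delta$ and $q\le2\delta$,

$$\sum_tR^{-2t}\,\mathbb E\|v_t\|^2\le24I_0/\vartheta.$$

By the Cauchy–Schwarz inequality, $x_t$ has a mean-square limit $x_\infty$, and

$$\mathbb E\|x_t-x_\infty\|^2\le\frac{R^{2t}}{1-R^2}\cdot\frac{24I_0}\vartheta\le\frac{24I_0}{\vartheta r}R^{2t}.$$

**Step 3. Identifying the limit.** Since $b_t\to0$, both $e_t$ and $y_t$ converge in mean square. Thus $g_t=y_t-y_{t+1}\to0$, and then $e_t\to0$. The limit $x_\infty$ therefore minimizes $F$. The component of $y_t$ in the kernel of the Hessian never changes, so $x_\infty=x^*$. □

## D Convergence Comparisons and Limitations

Table 1. Asymptotic number of rounds per digit of accuracy.

| Method | Rounds | Setting |
|---|---|---|
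| Error feedback, EF21-P | $O(\kappa/\delta)$ | Contractive compressors |
| A-DEFEAT, any clipped rule | $\Omega(\kappa/\delta)$ | Theorem 4.4 |
| SD-EF | $O(\kappa^{2/3}/\delta)$ | Centered compressors |
| SD-EF2 | $O(\kappa^{2/3}/\delta)$ | Contractive compressors |
| Every stationary exact-replica method | $\Omega(\kappa^{2/3}/\delta)$ | Either compressor class |
| SD-EF on quadratics | $O(\sqrt\kappa/\delta)$ | Centered compressors |
| Multi-round acceleration (He et al., 2023) | $\widetilde O(\sqrt\kappa/\delta)$ | Outside Definition 3.3 |

**Scope of the lower bounds.** They are worst-case statements over the compressor class, in unbounded dimension. They leave open whether a particular sparsifier admits a better rate. Theorem 4.3 does not cover time-varying coefficients or receivers that apply momentum themselves.

**Scope of the upper bounds.** They require convexity and do not replace the non-convex guarantees of Anonymous (2026). The limit $x^*$ has the same heterogeneity bias as uncompressed decentralized gradient descent, and we have not analyzed gradient tracking. The constants are not optimized, and we report no experiments.
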